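# The price of unobserved topic weights: phase transitions in the estimation of many topics from short documents

Claude

*Autonomous unpublished manuscript*

**Abstract.** A topic model describes $n$ documents of $N$ words, drawn from a dictionary of size $p$, as mixtures of $K$ topics. With anchor words, the accepted minimax rate per topic is $r=\sqrt{pK/(nN)}$, which is also the rate when the mixing weights are observed. We show that this rate can fail when $N<K$, and we determine what replaces it, up to logarithmic factors.

We consider separated topics, well-conditioned weights and anchor words of average frequency. When $nN^2\gg pK^2$, the minimax rate is $r(1+\sqrt K/N)$, and a polynomial-time estimator attains it without knowing $K$. When $nN^2\ll pK^2$ and $K\le p^{1/4}$, no estimator is consistent, even if $r$ is polynomially small.

Under a further condition on the dominant topics of the documents, the rate $r$ holds on both sides of this threshold, already for documents of logarithmic length. For separated topics, this settles a problem left open by Bing, Bunea and Wegkamp. On this smaller class the threshold becomes computational: below it, low-degree tests cannot tell $K$ topics from $K+1$.

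**Keywords:** topic model, anchor words, minimax estimation, nuisance parameters, phase transition, statistical-computational gap

## 1 Introduction

### 1.1 Background

We observe $n$ independent documents. The $N$ words of document $i$ are drawn independently from the $i$th column of
$$\Pi=AW,$$
where the columns of $A\in\mathbb R^{p\times K}$ and $W\in\mathbb R^{K\times n}$ are probability vectors. The observed word frequencies form the $p\times n$ matrix $X$. The target is the word-topic matrix $A$. The weights $W$ are deterministic nuisance parameters, and $K\ge2$ is unknown. A word is an *anchor word* of topic $k$ if it has positive probability under that topic only (Donoho and Stodden, 2004; Arora, Ge and Moitra, 2012).

Bing, Bunea and Wegkamp (2020a), henceforth BBW, gave the first minimax analysis in which $K$ grows and is unknown. For dense $A$ they proved the lower bound
$$r:=\sqrt{pK/(nN)}$$
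on the $\ell_1$ error per topic, and they gave conditions under which a fast algorithm nearly attains it. One condition is that every anchor word has frequency at least of order $\log M/N$, where $M=n\vee p\vee N$. As there are at least $K$ anchor words, this forces $N\gtrsim K\log M$.

Their paper raises two questions. Its Remark 10 asks for a minimax optimal procedure without the frequency condition. Its Section 2.1 asks when $A$ can be estimated as well as if $W$ were observed. The two are linked, because their lower bound is proved with $W$ fixed and known.

### 1.2 Outline and contributions

Section 2 defines two parameter classes. The class $\mathcal P_K$ bounds the quantities through which $W$ enters Theorem 7 of BBW. The subclass $\mathcal Q_K$ adds a weakened form of the condition on $W$ in their Corollary 8. Up to logarithmic factors, and in the ranges stated in Section 5, the minimax errors per topic are as follows.

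| | $nN^2\ll pK^2$ | $nN^2\gg pK^2$ |
|---|---|---|
| $W$ observed | $r$ | $r$ |
| $\mathcal P_K$ | of order $1$ | $r(1+\sqrt K/N)$, in polynomial time |
| $\mathcal Q_K$ | $r$, but low-degree tests cannot find $K$ | $r$, in polynomial time |

**Lower bounds.** A document of $N$ words reveals almost nothing about weight that is spread over more than $N$ topics. Such weight can nevertheless be what makes $W$ well conditioned. Both new lower bounds in Section 5.1 come from this observation.

**Estimation.** We estimate each topic by a weighted sum of documents, with weights that are nonlinear functions of held-out words. Section 3 gives the underlying inequality. Section 4 recovers $K$ and the anchor words, and Section 5.2 constructs the weights.

**Summary of new contributions.**

- (a) We find the minimax rate on $\mathcal P_K$. It has a new term of order $N^{-3/2}$, and it jumps at $nN^2\asymp pK^2$.
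- (b) We attain this rate in polynomial time with $K$ unknown.
- (c) We show that not observing $W$ is free on $\mathcal P_K$, up to logarithms, exactly when $N\gtrsim\sqrt K$ and $nN^2\gtrsim pK^2$.
- (d) We attain the rate of BBW on $\mathcal Q_K$ for all $N\gtrsim\log M$, and we exhibit a low-degree barrier that anchor words do not remove.

### 1.3 Notation

For a matrix $U$, we write $U_i$ for column $i$, $U_{k\cdot}$ for row $k$, $\|U\|$ for the operator norm and $\|U\|_{1,\infty}$ for the largest $\ell_1$ norm of a column. The losses $L_{1,\infty}(\hat A,A)$ and $L_1(\hat A,A)$ are the maximum and the sum of the columnwise $\ell_1$ errors, each minimized over permutations of the columns. Thus $L_1\le KL_{1,\infty}$.

Vectors in $\mathbb R^n$ are rows. For arrays with $n$ columns we set $\langle U,V\rangle=(K/n)UV^\top$. For $f\in\mathbb R^n$ we set
$$\|f\|_n=\langle f,f\rangle^{1/2},\qquad |f|_n=\frac Kn\sum_i|f_i|,\qquad [\![f]\!]=\min_{f=e+e'}\big(\|e\|_\infty+\|e'\|_n\big).$$
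The map $\mathrm{soft}_\lambda(x)=\mathrm{sign}(x)(|x|-\lambda)_+$ acts entrywise. Throughout,
$$\ell=\log M,\quad \varepsilon=r\sqrt\ell,\quad \tau=\sqrt{\ell/N},\quad \Delta=\tau+\varepsilon,\quad \omega=1+\tau\sqrt K,\quad \eta=\varepsilon\omega,$$
and $\mathcal T=\tau\mathbb Z\cap[0,1]$. The constants $c,C$, and those implicit in $\lesssim$, depend only on the constant $\kappa$ below. "With high probability" means with probability at least $1-C/M$.

## 2 Preliminaries

### 2.1 Main assumptions

Let $G=\langle W,W\rangle$, $\gamma=G\mathbf 1$, $\Gamma=\mathrm{diag}(\gamma)$ and $\tilde W=\Gamma^{-1}W$. Topic $k$ has overall frequency $\gamma_k/K$. For a nonzero row $j$ of $A$, let $b_j$ be the probability vector with $b_{jk}\propto A_{jk}\gamma_k$. Fix a known, sufficiently large constant $\kappa$.

**Assumption 1.** Every topic $k$ has an anchor word $j$ with $A_{jk}\ge K/(\kappa p)$. Every nonzero row $j$ that is not an anchor word satisfies $\max_kb_{jk}\le1-1/\kappa$.

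**Assumption 2.** $\|Ax\|_1\ge\|x\|_2/\kappa$ for all $x\in\mathbb R^K$.

**Assumption 3.** $\max_k\gamma_k\le\kappa$ and $\|G^{-1}\|_{1,\infty}\le\kappa$.

**Assumption 4.** For some $\theta\in[1/\kappa,1]$, the matrix $G_\theta=\langle\tilde W,(\tilde W-\theta)_+\rangle$ satisfies $\|G_\theta^{-1}\|_{1,\infty}\le\kappa$.

Let $\mathcal P_K$ be the set of pairs $(A,W)$ with $K$ topics that satisfy Assumptions 1–3. Let $\mathcal Q_K$ be the subset that also satisfies Assumption 4.

**Remark 1.** Assumption 1 asks for one anchor word per topic with frequency of order $1/p$, which is that of an average word. Like Theorem 7 of BBW, it excludes quasi-anchor words, although with a constant margin. The other word frequencies are unrestricted.

Assumption 2 replaces the frequency condition of BBW. It allows heavy overlap between topics. For instance, it holds for topics with independent uniform entries, normalized, when $p/K$ is large.

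Assumption 4 says that the large weights alone form a well-conditioned design. Condition (ii) of Corollary 8 of BBW gives $\gamma_k\asymp1$ and $\sum_{k'\ne k}G_{kk'}=o(G_{kk})$. Then $G$ and $G_\theta$, with $\theta=1/(2\max_k\gamma_k)$, are diagonally dominant by columns, so Assumptions 3 and 4 hold.

We record two consequences. Assumption 3 places the $\gamma_k$ and the eigenvalues of $G$ in $[1/\kappa,\kappa]$. By duality, Assumption 2 gives:
$$\text{for every }\delta\in\mathbb R^K\text{ there is }z\text{ with }A^\top z=\delta\text{ and }\|z\|_\infty\le\kappa\|\delta\|_2.\tag{1}$$

### 2.2 The benchmark of observed weights

Let $\psi_k$ be row $k$ of $G^{-1}W$. By Assumption 3,
$$\langle W,\psi_k\rangle=e_k,\qquad\|\psi_k\|_n\lesssim1,\qquad|\psi_k|_n\lesssim1.\tag{2}$$
If $W$ is observed, $\langle X,\psi_k\rangle$ is unbiased for $A_k$, and its $\ell_1$ error is $O(\varepsilon)$ by the first bound of Lemma 9. So $r$ is the benchmark on all of $\mathcal P_K$.

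## 3 Recovery of $A$ by weighting documents

When $W$ is unknown, we compute weights $f$ from some words of each document and apply them to the other words. The stochastic error is then of order $r\|f\|_n$. A linear score $z^\top X_i$ has noise of order $N^{-1/2}$ in every document, which inflates $\|f\|_n$ to $\sqrt{K/N}$. Thresholding removes this noise. The next proposition shows that enough signal survives. For $g\in\mathbb R^n$, define
$$f_\lambda(g)=\frac{\mathrm{soft}_\lambda(g)}{\|\mathrm{soft}_\lambda(g)\|_n\vee\varepsilon}.$$

**Proposition 1.** *Let Assumption 3 hold, and let $H$ be $\tilde W$ with each row multiplied by a number in $[1/2,2]$. There is $c_1=c_1(\kappa)>0$ such that, whenever $\lambda\ge\varepsilon$ and $[\![g-\delta^\top H]\!]\le\lambda$,*
$$\delta^\top\langle H,f_\lambda(g)\rangle\ge c_1\|\delta\|_\infty-5\lambda .$$

*Proof.* Put $s=\delta^\top H$ and $h=\mathrm{soft}_\lambda(g)$. Write $g=s+e+e'$ with $\|e\|_\infty\le\lambda$ and $\|e'\|_n\le\lambda$. Since $\langle g,h\rangle=\|h\|_n^2+\lambda|h|_n$, we have $\langle s,h\rangle\ge\|h\|_n^2-\lambda\|h\|_n$. Treating the cases $\|h\|_n\ge\varepsilon$ and $\|h\|_n<\varepsilon$ separately gives
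$$\langle s,f_\lambda(g)\rangle\ge\|h\|_n-2\lambda .$$
Also $s=h+(g-h-e)-e'$ with $\|g-h-e\|_\infty\le2\lambda$. Hence (2) gives $|\delta_k|\lesssim|\langle s,\psi_k\rangle|\lesssim\|h\|_n+3\lambda$ for every $k$. Combine the two bounds. ∎

By convex duality, averages of thresholded weights can therefore reproduce $e_k$ up to a Euclidean remainder of order $\lambda$, which will be about $N^{-1/2}$. Noisy linear weights are needed only for this remainder. The product $N^{-1/2}\sqrt{K/N}$ is the term $\sqrt K/N$ in our rate.

## 4 Estimation of the anchor words and of $K$

Split the words of each document at random into eight groups of size $N_0=\lfloor N/8\rfloor$. This gives independent frequency matrices $X^0,\dots,X^7$ with mean $\Pi$, which we call folds. Set $\hat\mu=X^0\mathbf 1/n$ and
$$\mathcal J=\{j:\hat\mu_j\ge1/(2\kappa^2p)\},\qquad Y^m_{j\cdot}=X^m_{j\cdot}/(K\hat\mu_j)\quad(j\in\mathcal J).$$
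Note that $\langle Y^m_{j\cdot},f\rangle$ does not depend on $K$. We embed each $j\in\mathcal J$ as a point $y_j$ of a normed space. We then apply the following version of the robust-loner test of Arora, Ge, Kannan and Moitra (2012).

**Algorithm 1.** Let $\rho$ be a small constant times the diameter of $\{y_j\}$. Select $j$ if $y_j$ is farther than $\rho$ from the convex hull of $\{y_{j'}:\|y_{j'}-y_j\|>\rho\}$. Group the selected words that lie within distance $\rho$ of each other.

**The fast embedding.** Let $D=\mathrm{diag}(\hat\mu_j+1/p)$, $a=\sqrt{p\ell/(nN)}$ and
$$\hat\Theta=\frac1{2n}D^{-1/2}\big(X^1X^{2\top}+X^2X^{1\top}\big)D^{-1/2}.$$
Let $U\Lambda U^\top$ be the part of $\hat\Theta$ with eigenvalues above $Ca(a+\tau)$. Let $\hat K$ be its rank, and put $V=\hat K^{1/2}D^{1/2}U\Lambda^{1/2}$. Solve the convex feasibility problem
$$V^\top B=I,\qquad\|D^{1/2}B\|\le C,\qquad\max_j\|B_{j\cdot}\|_2\le C\hat K^{1/2}.\tag{3}$$
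Set $F=B^\top X^3$ and $y_j=\langle Y^4_{j\cdot},F\rangle$, with the Euclidean norm.

**The exhaustive embedding.** Let $C_1$ be the constant in Lemma 8. Among $p\times n$ matrices $\Pi'$ whose columns are probability vectors, choose one of least rank such that
$$\sup_{\|z\|_\infty\le1}\big\|\mathrm{soft}_{C_1\tau}\big(z^\top(X^1-\Pi')\big)\big\|_2^2\le C_1p\ell/N.\tag{4}$$
Let $\mathcal G$ be a maximal $\tau$-separated subset, in the sup norm, of $\{z^\top\Pi':\|z\|_\infty\le2\kappa^2\}$. Set
$$y_j=\big(\langle Y^2_{j\cdot},f_\lambda(g)\rangle\big)_{g\in\mathcal G,\,\lambda\in\mathcal T},$$
with the sup norm. The vectors $\varepsilon f_\lambda(g)$ do not depend on $K$, and Algorithm 1 is scale invariant, so $K$ is not needed.

For a sufficiently large $C_*=C_*(\kappa)$, consider the conditions
$$N\ge C_*\log M,\qquad nN\ge C_*\,pK\log M,\tag{C1}$$
$$nN^2\ge C_*\,pK^2\log^2M.\tag{C2}$$
Condition (C1) makes $\Delta$ small, and adding (C2) makes $\eta$ small. Tuning constants are fixed in the order in which they appear, and $C_*$ is fixed last.

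**Theorem 2.** *Let $(A,W)\in\mathcal P_K$. Use the exhaustive embedding under (C1), or the fast embedding under (C1) and (C2). With high probability, Algorithm 1 returns exactly the anchor words in $\mathcal J$, partitioned by topic into $K$ groups.*

## 5 Estimation of the word-topic matrix

### 5.1 Minimax lower bounds

For a class $\mathcal C$, write $\mathcal C\succeq t$ if
$$\inf_{\hat A}\sup_{(A,W)\in\mathcal C}\mathbb P\{L_1(\hat A,A)\ge cKt\}\ge1/4$$
for a numerical constant $c>0$. The estimator may know $K$.

**Theorem 3.** *There are numerical constants $c_0,C_0>0$ such that the following hold when $N\ge2$ and $n\wedge p\ge C_0K^2$.*

*(a) $\mathcal Q_K\succeq r\wedge1$, even if $W$ is observed.*

*(b) $\mathcal P_K\succeq(r\sqrt K/N)\wedge N^{-1/2}$.*

*(c) If also $p\ge K^4$ and $nN^2\le c_0pK^2$, then $\mathcal P_K\succeq1$.*

Part (a) is the bound of BBW, verified within our class. Parts (b) and (c) have no counterpart when $W$ is observed.

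### 5.2 An estimation procedure for $A$

Choose one word from each group returned by Algorithm 1. From now on, $Y^m$ is the $K\times n$ matrix of the corresponding rows $Y^m_{j\cdot}$. For $\|v\|_2\le1$, let $[v]$ be $v$ with each coordinate rounded toward zero to a multiple of $\tau$.

**Algorithm 2 (fast estimator).** Start from the fast embedding.

1. *Pilots.* For $m=5,6$, set $P_m=\langle X^m,F\rangle\langle Y^m,F\rangle^{-1}$.

2. *Scores.* Let $\sigma(v)$ be a solution of $P_5^\top z=v$ with least sup norm, with ties broken by a fixed rule. For $\|\delta\|_2\le1$, put $w_0=\delta$ and
$$w_{m+1}=2\big([w_m]-P_6^\top\sigma([w_m])\big),\qquad z(\delta)=\sum_{0\le m<\lceil\log_2N\rceil}2^{-m}\sigma([w_m]).$$
Let $g(\delta)=z(\delta)^\top X^3$ and $f(\delta)=c_1^{-1}f_{C\Delta}(g(\delta))$. These are evaluated only when requested below.

3. *Balancing.* For each $k$, start from $x_0=0$. For $0\le m<N$, put $\delta_m=x_m/\|x_m\|_2$, with $0/0=0$, and
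$$x_{m+1}=x_m+e_k-\langle Y^7,f(\delta_m)\rangle .$$
With $\bar f=N^{-1}\sum_mf(\delta_m)$, estimate column $k$ by $\langle X^7,\bar f\rangle+P_5x_N/N$.

4. *Shortcut.* For each $\theta'\in\mathcal T$, let $F^*$ have rows $(g(e_k)-\theta')_+$. If one of these matrices satisfies
$$\max_k\|F^*_{k\cdot}\|_n\le C,\qquad\|\langle Y^7,F^*\rangle^{-1}\|_{1,\infty}\le2\kappa,\tag{5}$$
replace the estimate of Step 3 by $\langle X^7,F^*\rangle\langle Y^7,F^*\rangle^{-1}$.

5. *Normalization.* Take positive parts and rescale the columns to sum to one.

The procedure uses one eigendecomposition and polynomially many convex programs. Its running time is polynomial in $n$, $N$ and $p$.

**The exhaustive estimator** starts from the exhaustive embedding. It searches for any $F^*$ that satisfies (5) and has rows in $\{(g-\theta')_+:g\in\mathcal G,\theta'\in\mathcal T\}$. It then returns $\langle X^7,F^*\rangle\langle Y^7,F^*\rangle^{-1}$, normalized as in Step 5.

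**Remark 2.** Several ingredients are borrowed. Splitting documents into independent views is standard (Anandkumar et al., 2012). Bansal, Bhattacharyya and Kannan (2014) exploit dominant topics. Arora et al. (2016) threshold bounded linear scores to infer $W$ when $A$ is known. The iteration in Step 3 is that of Blackwell (1956), and its final correction follows the residual balancing idea of Athey, Imbens and Wager (2018).

### 5.3 Upper bounds

**Theorem 4.** *Assume (C1) and (C2). If $(A,W)\in\mathcal P_K$, then with high probability the fast estimator has $K$ columns and*
$$L_{1,\infty}(\hat A,A)\lesssim\sqrt{\frac{pK\log M}{nN}}\Big(1+\frac{\sqrt K\log M}{N}\Big).$$
*If $(A,W)\in\mathcal Q_K$, the factor in parentheses can be dropped.*

**Theorem 5.** *Assume only (C1). If $(A,W)\in\mathcal Q_K$, then with high probability the exhaustive estimator has $K$ columns and $L_{1,\infty}(\hat A,A)\lesssim\sqrt{pK\log M/(nN)}$.*

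Under (C2) we have $r\sqrt K/N\le N^{-1/2}$. Theorems 3–5 therefore give the following.

**Corollary 6 (optimal rates).** *Assume (C1) and $n\wedge p\ge C_0K^2$. For both losses $L_1/K$ and $L_{1,\infty}$, the minimax rate is, up to a factor $\log^{3/2}M$:*

- *$\sqrt{\dfrac{pK}{nN}+\dfrac{pK^2}{nN^3}}$ on $\mathcal P_K$, under (C2);*
- *$1$ on $\mathcal P_K$, if $nN^2\le c_0pK^2$ and $p\ge K^4$;*
- *$\sqrt{\dfrac{pK}{nN}}$ on $\mathcal Q_K$.*

**Remark 3 (the jump).** Take $K=p^{1/4}$ and $N=\sqrt K$. At $n=c_0pK$, no estimator is consistent on $\mathcal P_K$, although $r\asymp K^{-1/4}$. Multiplying $n$ by $C\log^2M$ brings the error down to $K^{-1/4}$, up to logarithms.

### 5.4 A computational barrier on $\mathcal Q_K$

Say that a statistic has *degree at most $D_0$* if it is a sum of functions that each depend on at most $D_0$ documents. This includes all polynomials of degree $D_0$ in $X$. The framework is that of Hopkins and Steurer (2017), with the samplewise degree of Brennan et al. (2021).

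**Theorem 7.** *Let $K\to\infty$, $K^4\le p$, $K^2=o(n)$ and $nN^2=o(pK^2)$. There are two priors that give probability $1-o(1)$ to $\mathcal Q_K$ and to $\mathcal Q_{K+1}$, respectively, and whose laws $\mathbb P_0,\mathbb P_1$ for $X$ satisfy*
$$|\mathbb E_1T-\mathbb E_0T|^2\lesssim\frac{nN^2}{pK^2}\,\mathrm{Var}_0(T)$$
*for every statistic $T$ of degree at most $p/N^2$.*

Under (C1), the exhaustive estimator distinguishes these two laws. Under (C2) as well, the fast estimator finds the number of topics throughout both classes. Theorem 7 is unconditional for low-degree statistics. It is only evidence against general polynomial-time algorithms, since the low-degree conjecture has counterexamples (Mao, 2026).

### 5.5 Comparison with existing results

For growing $K$, BBW and Bing, Bunea and Wegkamp (2020b) need $N\gtrsim K\log M$, and Wu, Zhang and Cai (2023) need $N>p$. In those ranges our rate reduces to $r$. The results are not nested with ours, since BBW do not need Assumption 2 and the two later papers exploit sparsity.

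Ke and Wang (2024a,b) obtain the rate $\sqrt{p/(nN)}$ for fixed $K$, in the second paper for all $N\ge\log^3n$. Tran, Liu and Donnat (2026) also fix $K$. Fan, Ke and Shi (2026) show that Topic-SCORE attains $r$ for growing $K$ and short documents, under their own regularity conditions. Theorem 3 shows that no such guarantee can extend to $\mathcal P_K$.

The threshold $nN^2\asymp pK^2$ is the analogue of the computational threshold for Gaussian mixtures with many components (Lesieur et al., 2016; Even, Giraud and Verzelen, 2024). On $\mathcal P_K$, mixed membership turns it into a barrier for all estimators.

We do not close the logarithmic gaps, and we do not treat $N\ll\log M$. We also leave open the rate on $\mathcal P_K$ below the threshold when $K>p^{1/4}$.

## References

- Anandkumar, Foster, Hsu, Kakade and Liu (2012). A spectral algorithm for latent Dirichlet allocation. *NeurIPS*.
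- Arora, Ge, Kannan and Moitra (2012). Computing a nonnegative matrix factorization – provably. *STOC*.
- Arora, Ge, Koehler, Ma and Moitra (2016). Provable algorithms for inference in topic models. *ICML*.
- Arora, Ge and Moitra (2012). Learning topic models – going beyond SVD. *FOCS*.
- Athey, Imbens and Wager (2018). Approximate residual balancing. *JRSS B*.
- Bansal, Bhattacharyya and Kannan (2014). A provable SVD-based algorithm for learning topics in dominant admixture corpus. *NeurIPS*.
- Bing, Bunea and Wegkamp (2020a). A fast algorithm with minimax optimal guarantees for topic models with an unknown number of topics. *Bernoulli*.
- Bing, Bunea and Wegkamp (2020b). Optimal estimation of sparse topic models. *JMLR*.
- Blackwell (1956). An analog of the minimax theorem for vector payoffs. *Pacific J. Math.*
- Brennan, Bresler, Hopkins, Li and Schramm (2021). Statistical query algorithms and low-degree tests are almost equivalent. *COLT*.
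- Donoho and Stodden (2004). When does non-negative matrix factorization give a correct decomposition into parts? *NeurIPS*.
- Even, Giraud and Verzelen (2024). Computation-information gap in high-dimensional clustering. arXiv:2402.18378.
- Fan, Ke and Shi (2026). Optimal demixing of nonparametric densities. arXiv:2603.27457.
- Hopkins and Steurer (2017). Bayesian estimation from few samples. arXiv:1710.00264.
- Ke and Wang (2024a). Using SVD for topic modeling. *JASA*.
- Ke and Wang (2024b). Entry-wise eigenvector analysis and improved rates for topic modeling on short documents. arXiv:2405.17806.
- Lesieur, De Bacco, Banks, Krzakala, Moore and Zdeborová (2016). Phase transitions and optimal algorithms in high-dimensional Gaussian mixture clustering. *Allerton*.
- Lewis (1978). Finite dimensional subspaces of $L_p$. *Studia Math.*
- Mao (2026). The polynomial-time low-degree conjecture is false. arXiv:2607.20318.
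- Tran, Liu and Donnat (2026). Sparse topic modeling via spectral decomposition and thresholding. *JMLR*.
- Tropp (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*
- Wu, Zhang and Cai (2023). Sparse topic modeling: computational efficiency, near-optimal algorithms, and statistical inference. *JASA*.

# Supplement

## A Bounds on the stochastic errors

Assume (C1) and $(A,W)\in\mathcal P_K$, so that $K\le n\wedge p$. Write $\xi^m=X^m-\Pi$, $\mu=\Pi\mathbf 1/n$ and $t=nN/p=K\ell/\varepsilon^2$.

We use the matrix Bernstein inequality (Tropp, 2012) in the following form. Let $Z_u$ be independent centered matrices with dimensions at most $M$ and $\|Z_u\|\le\beta$. Suppose $\sum\mathbb EZ_uZ_u^\top$ and $\sum\mathbb EZ_u^\top Z_u$ have norm at most $v$. Then $\|\sum Z_u\|\lesssim\sqrt{v\ell}+\beta\ell$ with probability at least $1-M^{-3}$. All our sums run over the $nN_0$ independent words of one fold.

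The scalar case gives $|\hat\mu_j-\mu_j|\lesssim\varepsilon(\mu_j+1/p)$ for all $j$, with high probability. We condition on this event. Then $D_{jj}\asymp\mu_j+1/p$. The anchor words of Assumption 1 have $\mu_j\ge1/(\kappa^2p)$, so they lie in $\mathcal J$. For $j\in\mathcal J$ and $m\ge1$,
$$\mathbb EY^m_{j\cdot}=(\mu_j/\hat\mu_j)\,b_j^\top\tilde W,\qquad\mu_j/\hat\mu_j=1+O(\varepsilon).\tag{6}$$

When one anchor word per topic has been selected, put $H=\mathbb EY^m$. By (6), $H$ is $\tilde W$ with its rows multiplied by factors $1+O(\varepsilon)$. Hence $\Pi=\bar AH$, where $\bar A$ is $A$ with its columns multiplied by factors of order one. Moreover $\sum_kH_{ki}\lesssim1$ and $|H_{k\cdot}|_n\lesssim1$.

**Lemma 8.** *There is a numerical constant $C_1$ such that, with high probability,*
$$\sup_{\|z\|_\infty\le1}\|\mathrm{soft}_{C_1\tau}(z^\top\xi^m)\|_2^2\le C_1p\ell/N .$$
*In particular, $[\![z^\top\xi^m]\!]\lesssim\Delta\|z\|_\infty$ for all $z$ simultaneously.*

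*Proof.* Fix $z$ and put $u_i=\mathrm{soft}_{C_1\tau}(z^\top\xi^m_i)^2$. For large $C_1$, Hoeffding's inequality gives $\mathbb P(u_i>x)\le n^{-1}e^{-N_0x/2}$ for $x\ge0$. Hence $\mathbb Ee^{N_0u_i/4}\le1+1/n$, and $\mathbb P(\sum_iu_i>x)\le e^{1-N_0x/4}$. The sum is convex in $z$, so a union bound over the $2^p$ vertices of the cube proves the first claim. The second follows since $(K/n)\,p\ell/N=\varepsilon^2$. ∎

Call $\mathcal F\subset\mathbb R^n$ *admissible* if $\log|\mathcal F|\lesssim K\ell$ and its members satisfy $\|f\|_n\lesssim1$ and $\|f\|_\infty\lesssim1/\varepsilon$.

**Lemma 9.** *Let $\mathcal F$ be admissible. Suppose that $\mathcal F$ and, for the last bound, the selected anchor words are independent of fold $m$. With high probability, for all $f$ in the convex hull of $\mathcal F$,*
$$\|\langle\xi^m,f\rangle\|_1\lesssim\varepsilon,\qquad\max_{j\in\mathcal J}|\langle Y^m_{j\cdot}-\mathbb EY^m_{j\cdot},f\rangle|\lesssim\varepsilon,\qquad\|\langle Y^m-H,f\rangle\|_1\lesssim\varepsilon.$$

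*Proof.* By convexity it suffices to treat $f\in\mathcal F$. For $\|z\|_\infty\le1$, Hoeffding's lemma shows that
$$z^\top\langle\xi^m,f\rangle\ \text{ is sub-Gaussian with variance proxy }K\|f\|_n^2/(nN_0).\tag{7}$$
A union bound over $\{\pm1\}^p\times\mathcal F$ gives the first claim.

For $u\in\{\pm1\}^K$, an occurrence in document $i$ of the selected anchor word $j$ of topic $k$ contributes $u_kf_i/(nN_0\hat\mu_j)$ to $u^\top\langle Y^m,f\rangle$. These terms are $O(1/(\varepsilon t))$, and their total variance is at most $Ct^{-1}\sum_k\langle H_{k\cdot},f^2\rangle\lesssim1/t$. Bernstein's inequality and a union bound give the deviation $\sqrt{K\ell/t}+K\ell/(\varepsilon t)=2\varepsilon$, up to a constant. This proves the third claim. The second follows from the same computation with a single word. ∎

**Lemma 10.** *Let the $K\times n$ matrix $F$ satisfy $\|\langle F,F\rangle\|\lesssim\omega^2$ and $\max_i\|F_i\|_2\lesssim\omega$, with independence as in Lemma 9. With high probability,*
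$$\max_{j\in\mathcal J}\|\langle Y^m_{j\cdot}-\mathbb EY^m_{j\cdot},F\rangle\|_2\lesssim\frac\eta{\sqrt K},\qquad\|\langle Y^m-H,F\rangle\|\lesssim\frac\eta{\sqrt K},\qquad\sup_{\|x\|_2\le1}\|\langle\xi^m,F\rangle x\|_1\lesssim\eta.$$

*Proof.* For the second bound, the summands before centering are $e_kF_i^\top/(nN_0\hat\mu_j)$, of norm $O(\omega/t)$. The two variance terms are at most $Ct^{-1}\max_k|H_{k\cdot}|_n\max_i\|F_i\|_2^2$ and $Ct^{-1}\|\langle F,F\rangle\|$. Matrix Bernstein gives the bound $C\omega\sqrt{\ell/t}=C\eta/\sqrt K$. The first bound is the same computation for one row. The third follows from (7), with a union bound over $\{\pm1\}^p$ and a $1/2$-net of the unit sphere. ∎

## B Proofs of Section 4

**Lemma 11.** *Under (C1) and (C2), with high probability, $\hat K=K$ and (3) is feasible. Moreover, all singular values of $\langle W,F\rangle$ are of order one, and $F$ satisfies the two size conditions of Lemma 10.*

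*Proof.* Put $S=n^{-1/2}D^{-1/2}\Pi$ and $\Xi_m=n^{-1/2}D^{-1/2}\xi^m$. Let $Q$ have $n$ rows and at most $M$ columns, and be independent of fold $m$. Let $q_*$ be its largest row norm.

The summands of $\Xi_mQ$ have norm at most $2q_*\sqrt{p/n}/N_0$. Their variance terms are at most $p\|Q\|^2/(nN_0)$ and $q_*^2\max_j(\mu_j/D_{jj})/N_0$. Therefore
$$\|\Xi_mQ\|\lesssim a\|Q\|+\tau q_*.$$
Each column of $\Xi_m$ has norm $O(a)$, because for a single column both variance terms are at most $p/(nN_0)$.

Apply this with $Q=I_n$, with $Q=\Xi_2^\top$, and with $Q=W^\top(WW^\top)^{-1/2}$, for which $q_*^2\le\kappa K/n$. Let $P$ be the projection onto the row space of $W$, and put $\vartheta=a(a+\tau)$. We obtain
$$\|\Xi_m\|\lesssim a+\tau,\qquad\|\Xi_1\Xi_2^\top\|\lesssim\vartheta,\qquad\|\Xi_mP\|\lesssim a.\tag{8}$$

*The rank.* The matrix $\bar S=S+(\Xi_1+\Xi_2)P/2$ has rank at most $K$. Expanding, with $S=SP$, gives $\|\hat\Theta-\bar S\bar S^\top\|\lesssim\vartheta$. Since $\mathrm{tr}\,D=2$, we have $\|D^{-1/2}Ax\|_2\ge\|Ax\|_1/\sqrt2$. As $KSS^\top=D^{-1/2}AGA^\top D^{-1/2}$, the $K$th singular value of $S$ is at least $c/\sqrt K$.

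Both $a\sqrt K=\varepsilon$ and $K\vartheta\le\eta$ are small. Weyl's inequality thus gives $\hat K=K$ and $\|U\Lambda U^\top-\bar S\bar S^\top\|\lesssim\vartheta$. Consequently, for all $z$,
$$\big|\,\|V^\top z\|_2-\|G^{1/2}A^\top z\|_2\big|\lesssim\sqrt\eta\,\|D^{1/2}z\|_2.\tag{9}$$

*Feasibility.* We use a change of density in the manner of Lewis (1978). Let $d$ minimize $\log\det\Sigma+K\sum_jd_j$ subject to $d_j\ge D_{jj}$, where $\Sigma=A^\top\mathrm{diag}(d)^{-1}A$. The objective is coercive, so a minimizer exists. The first-order conditions give
$$A_{j\cdot}\Sigma^{-1}A_{j\cdot}^\top\le Kd_j^2,$$
with equality when $d_j>D_{jj}$. Since $\sum_jA_{j\cdot}\Sigma^{-1}A_{j\cdot}^\top/d_j=K$, it follows that $\sum_jd_j\le3$. Hence $\Sigma\succeq I/(3\kappa^2)$.

The matrix $B_0=\mathrm{diag}(d)^{-1}A\Sigma^{-1}$ satisfies $A^\top B_0=I$ and $B_0^\top DB_0\preceq\Sigma^{-1}$. Its squared row norms are at most $3\kappa^2K$. By (9), $V^\top B_0$ has a bounded inverse, so $B_0(V^\top B_0)^{-1}$ is feasible for (3).

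*Properties of $F$.* For any feasible $B$, (9) shows that the singular values of $A^\top B$ are of order one. Now $F=B^\top AW+B^\top\xi^3$. By (8),
$$\|\langle W,F\rangle-GA^\top B\|\lesssim a\sqrt K=\varepsilon,\qquad\|\langle F,F\rangle\|\lesssim1+K(a+\tau)^2\lesssim\omega^2.$$
Finally, $B^\top\xi^3_i$ is an average of $N_0$ independent centered vectors of norm $O(\sqrt K)$. So its norm is $O(\tau\sqrt K)$ for all $i$, with high probability. ∎

**Proof of Theorem 2.** We first show that it suffices to find a linear map $T$ and a constant $c_2>0$ such that
$$\|Te_k\|\lesssim1,\qquad\|T(e_k-b)\|\ge c_2,\qquad\rho_0:=\max_{j\in\mathcal J}\|y_j-Tb_j\|\ \text{ is small},\tag{10}$$
for all $k$ and all probability vectors $b$ with $b_k\le1-1/\kappa$. Under (10), the diameter of $\{y_j\}$ is of order one. A suitable constant in Algorithm 1 therefore gives $2\rho_0\le\rho<c_2-2\rho_0$.

Let $j$ be an anchor word of topic $k$. The points within $\rho$ of $y_j$ are exactly those of the anchor words of topic $k$. Any convex combination $b$ of the remaining $b_{j'}$ has $b_k\le1-1/\kappa$, so $j$ is selected. Now let $j$ be any other word in $\mathcal J$. All anchor points are farther than $\rho$ from $y_j$, and $y_j$ is within $2\rho_0$ of their convex hull. So $j$ is not selected.

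*Fast embedding.* Take $Tb=b^\top\langle\tilde W,F\rangle$. Then (10) follows from (6) and Lemmas 10 and 11, with $\rho_0\lesssim\eta$.

*Exhaustive embedding.* By Lemma 8, $\Pi$ is feasible for (4). Hence $\Pi'$ has rank at most $K$, and $[\![z^\top(\Pi'-\Pi)]\!]\lesssim\Delta\|z\|_\infty$ for all $z$. A volume bound gives $\log|\mathcal G|\lesssim K\ell$. By (1),
$$\text{for every }\|\delta\|_2\le2\text{ there is }g\in\mathcal G\text{ with }[\![g-\delta^\top\tilde W]\!]\lesssim\Delta.\tag{11}$$
The family $\{f_\lambda(g)\}$ is admissible. Take $Tb=(b^\top\langle\tilde W,f_\lambda(g)\rangle)_{g,\lambda}$. Then $\|Te_k\|\le\|\tilde W_{k\cdot}\|_n\lesssim1$. Lemma 9 and (6) give $\rho_0\lesssim\varepsilon$. Proposition 1 and (11), with $\delta=e_k-b$, give $\|T(e_k-b)\|\ge c_1/\kappa-C\Delta$. This proves (10). ∎

## C Proofs of the lower bounds in Sections 5.1 and 5.4

### C.1 Common constructions

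All constants in this appendix are numerical.

**Topics.** Let $q=\lfloor p/8\rfloor$ and $\alpha=K/p$. We use a filler word $0$, anchor words $1,2,\dots$, and two blocks of $2q$ further words. The other words have probability zero. Let $\nu$ put mass $1/2$ on word $0$ and $1/(8q)$ on each block word. For $x\in\mathbb R^q$, let $\phi_1(x)$ and $\phi_2(x)$ place the signed masses $(x,-x)/(8q)$ on the first and the second block, respectively.

Fix a $q\times K$ matrix $R$ with entries $\pm1/12$ such that $\|R\|\lesssim\sqrt q$ and $\|Rx\|_1\gtrsim q\|x\|_2$ for all $x$. Random signs have these properties when $q/K$ is large, by Khintchine's inequality, sub-Gaussian concentration and a net argument. Our topics have the form
$$A_k=\nu+\alpha_k(e_k-e_0)+\phi_1(Ra_k)+\phi_2(v_k),$$
with $\alpha\le\alpha_k\le3\alpha$, $\|a_k\|_1\le6$ and $\|v_k\|_\infty\le1/2$. Unless stated otherwise, $\alpha_k=\alpha$ and $a_k=e_k$.

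The entries of each non-anchor row are within a factor 3 of each other. So Assumption 1 holds whenever all $\gamma_k\asymp1$. Pairing the words within each block gives
$$\|Ax\|_1\gtrsim|\mathbf 1^\top x|+\Big\|\sum_kx_ka_k\Big\|_2+\frac1q\Big\|\sum_kx_kv_k\Big\|_1.\tag{12}$$
In the same way, two topics with coefficient vectors $a$ and $a'$ are at distance at least $c\|a-a'\|_2$.

**Weights.** When the $W_i$ are i.i.d., let $G^\circ=\mathbb EG$. Suppose $\mathbb EW_{ki}\lesssim1/K$. For $u\in\{\pm1\}^K$, the variable $u^\top Ge_k$ has independent summands and total variance of order at most $K/n$. Bernstein's inequality and a union bound give
$$\|G-G^\circ\|_{1,\infty}\lesssim K/\sqrt n\quad\text{with probability at least }1-e^{-5K}.\tag{13}$$
It therefore suffices to check Assumption 3 for $G^\circ$.

It does hold if $G^\circ\succeq cI$, with a bounded diagonal and off-diagonal entries $O(1/K)$. Indeed, in that case $G^\circ e_k=G^\circ_{kk}e_k+x$ with $\|x\|_2\lesssim K^{-1/2}$. So $(G^\circ)^{-1}e_k=(e_k-(G^\circ)^{-1}x)/G^\circ_{kk}$ has bounded $\ell_1$ norm. We call such a matrix $G^\circ$ *flat*.

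**Fano's inequality.** Suppose $J\ge256$ parameters are $2\rho$-separated, and their laws are within Kullback–Leibler divergence $(\log J)/8$ of one fixed law. Then every estimator errs by at least $\rho$ with average probability at least $3/4$.

For a probability vector $Q$, write $(x,y)_Q=\sum_jx_jy_j/Q_j$. If $x$ and $y$ have total mass zero, then
$$\big((Q+x)^{\otimes N},(Q+y)^{\otimes N}\big)_{Q^{\otimes N}}=\big(1+(x,y)_Q\big)^N.\tag{14}$$

### C.2 Proof of Theorem 3(a)

Let every document have a single topic, with the topics as balanced as possible. Then Assumptions 3 and 4 hold, with $\theta=1/4$. Take $v_k=hs_k$ for $s\in\{\pm1\}^{q\times K}$ and $h=c(r\wedge1)$. Assumption 2 follows from (12).

The Varshamov–Gilbert bound provides $e^{c'qK}$ sign matrices that differ pairwise in a quarter of their entries. Topics with different labels are at constant distance, so the resulting matrices $A$ are separated by order $hK$ in $L_1$. Their divergence from the model with $h=0$ is $O(nNh^2)$. Fano's inequality applies when $c$ is small. ∎

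### C.3 Proof of Theorem 3(b)

If $N>K/4$, the claim follows from (a). Otherwise form $m=\lfloor K/(2N)\rfloor$ disjoint groups of topics, each made of two *sides* of $N$ topics.

*The weights.* Draw $k$ uniformly. With probability $1/3$ each, let $W_i$ be

- uniform on all topics;
- $(e_k+e_{k'})/2$, with $k'$ uniform on the side opposite to $k$;
- uniform on the side of $k$.

If $k$ belongs to no group, replace the last two options by $e_k$.

Then $G^\circ=G_0+\mathbf 1\mathbf 1^\top/(3K)$ with $G_0$ block diagonal. On each group, $G_0$ has eigenvalue $2/3$ on the constant vector, $1/3$ on the vector of side signs, and $1/6$ on their orthogonal complement. Outside the groups it equals $(2/3)I$. Hence $G^\circ\mathbf 1=\mathbf 1$, and $(G^\circ)^{-1}=G_0^{-1}-\mathbf 1\mathbf 1^\top/(2K)$ has column $\ell_1$ norms at most 14.

*The topics.* For $s\in\{\pm1\}^{q\times m}$, put $v_k=hs_\beta$ on one side of group $\beta$ and $v_k=-hs_\beta$ on the other. Put $v_k=0$ outside the groups. Here $h\le cN^{-1/2}$. Assumption 2 follows from (12).

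At least half of all sign matrices satisfy $\|s\|\lesssim\sqrt q$. A greedy packing of these gives $e^{c'qm}$ matrices that differ pairwise in a quarter of their entries. As in (a), the resulting matrices $A$ are separated by order $hK$ in $L_1$.

*The divergence.* Let $P_s$ be the law of the word sequence of one document, and let $P_0$ be that law when $h=0$. Only documents that are uniform on a side depend on $s$. Each side $\varsigma$ has probability $N/(3K)$ and word distribution $Q+x_\varsigma+y_\varsigma$. Here $Q=A\mathbf 1/K$ and $x_\varsigma$ do not depend on $s$, the vector $x_\varsigma$ vanishes on the second block, and $y_\varsigma=\pm h\phi_2(s_\beta)$.

Let $U$ and $V$ be the $2m\times2m$ Gram matrices of the $x_\varsigma$ and of the $y_\varsigma$ for $(\cdot,\cdot)_Q$. Since $P_0\ge Q^{\otimes N}/3$, identity (14) gives
$$\chi^2(P_s,P_0)\le\frac{N^2}{3K^2}\sum_{\varsigma,\varsigma'}\Big[(1+U_{\varsigma\varsigma'}+V_{\varsigma\varsigma'})^N-(1+U_{\varsigma\varsigma'})^N\Big].$$

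A combination $\sum_\varsigma c_\varsigma x_\varsigma$ equals $\phi_1(Ru)$ plus masses $\alpha u_k$ on the anchor words, for a vector $u$ with $\|u\|_2^2\le\|c\|_2^2/N$. Its squared $Q$-norm is $O((1+\alpha K)\|u\|_2^2)$. Since $\alpha K\le1$, we get $\|U\|\lesssim1/N$. Likewise $\|V\|\lesssim h^2\le1/N$.

By the mean value theorem, each bracket therefore equals
$$NV_{\varsigma\varsigma'}+O\big(N^2|V_{\varsigma\varsigma'}|(|U_{\varsigma\varsigma'}|+|V_{\varsigma\varsigma'}|)\big).$$
The linear terms cancel, because $\sum_\varsigma y_\varsigma=0$. By the Cauchy–Schwarz inequality for Frobenius norms, the remainders sum to $O(N^2\cdot m\cdot h^2/N)=O(Kh^2)$. Thus $\chi^2(P_s,P_0)\lesssim N^2h^2/K$.

The divergence for the whole corpus is then $O(nN^2h^2/K)$, while $qm\asymp pK/N$. Fano's inequality applies with $h^2=c\min\{pK^2/(nN^3),1/N\}$. By (13), restricting $W$ to the class costs less than $0.01$ in probability. ∎

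### C.4 A hidden sign vector

**Lemma 12.** *Let $s$ be uniform on $\{\pm1\}^q$ and common to all documents. Independently of $s$ and of each other, draw for each document a label $\iota$ and a scalar $\zeta$, with $\mathbb E\zeta=0$, $\mathbb E\zeta^2\lesssim1/K$ and $|\zeta|\le\zeta_0\le1$. Then draw its words from $Q_\iota+\zeta y_s$, where $y_s$ has total mass zero and*
$$|(y_s,y_{s'})_{Q_\iota}|\le\bar x:=C\big(|s^\top s'|/q+p^{-1/2}\big).$$
*Let $\mathbb P$ be the law of the labels and words, and $\mathbb P_0$ their law when $\zeta=0$. Suppose $nN^2\le cpK^2$, and either $N\zeta_0^2\le1$ or $D_0\le p/N^2$. Then every $T$ of degree at most $D_0$ satisfies*
$$|\mathbb ET-\mathbb E_0T|^2\lesssim\frac{nN^2}{pK^2}\mathrm{Var}_0(T).$$

*Proof.* Let $L_s$ be the likelihood ratio of one document given $s$. By (14),
$$\Psi:=\mathbb E_0L_sL_{s'}-1=\sum_{j\ge2}\binom Nj(\mathbb E\zeta^j)^2\,\mathbb E_\iota(y_s,y_{s'})_{Q_\iota}^j .$$
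Hence $|\Psi|\lesssim(N\bar x/K)^2e^{N\zeta_0^2\bar x}$.

For independent $s,s'$, sub-Gaussianity gives $\mathbb E\bar x^{2d}\le(Cd/p)^d$. If $N\zeta_0^2\le1$, the exponential factor is bounded. If $1\le d\le p/N^2$, then $\mathbb Ee^{2dN\bar x}\le e^{Cd}$, and we apply the Cauchy–Schwarz inequality. In both cases,
$$\mathbb E|\Psi|^d\le\big(CdN^2/(pK^2)\big)^d\qquad(1\le d\le D_0).$$

The likelihood ratio of the corpus is $\sum_{I\subset[n]}\mathbb E_s\prod_{i\in I}(L_s^{(i)}-1)$, where $L_s^{(i)}$ is evaluated at document $i$. These terms are orthogonal under $\mathbb P_0$, and those with $|I|>D_0$ are orthogonal to $T$. The terms with $1\le|I|\le D_0$ have total squared norm
$$\sum_{d=1}^{D_0}\binom nd\mathbb E\Psi^d\le\sum_{d\ge1}\Big(\frac{CenN^2}{pK^2}\Big)^d .$$
The Cauchy–Schwarz inequality completes the proof. ∎

### C.5 Proof of Theorem 3(c)

If $K<36$ or $N>K$, then $r\gtrsim1$ and (a) applies. Otherwise split the topics into two groups of sizes $\lfloor K/2\rfloor$ and $\lceil K/2\rceil$. Let $u_1,u_2$ be the uniform probability vectors on these groups. We compare $(w_1,w_2)=(1/3,2/3)$ with $(2/3,1/3)$. For topic $k$ in group $g$, set
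$$\alpha_k=\frac\alpha{w_g},\qquad a_k=\frac{e_k-u_g}{w_g},\qquad v_k=\frac{(-1)^gs}{w_g\sqrt K},$$
with $s$ uniform on $\{\pm1\}^q$. For each document, draw $k$ and $k'$ uniformly from groups 1 and 2, and draw a uniform sign. Put
$$W_i=\frac{w_1}2(e_k+u_1)+\frac{w_2}2(e_{k'}+u_2)\pm\frac18(u_1-u_2).$$

*Membership in $\mathcal P_K$.* Let $\bar x_g$ and $\mathrm{Var}_g(x)$ be the mean and the variance of the entries of $x$ in group $g$. Then
$$x^\top G^\circ x=K\Big[(w_1\bar x_1+w_2\bar x_2)^2+\frac{(\bar x_1-\bar x_2)^2}{64}+\sum_g\frac{w_g^2}4\mathrm{Var}_g(x)\Big]\gtrsim\|x\|_2^2 .$$
The off-diagonal entries of $G^\circ$ are $O(1/K)$, so $G^\circ$ is flat.

Let $\Sigma_g$ be the sum of the entries of $x$ in group $g$. The three terms of (12) control $|\Sigma_1+\Sigma_2|$, the Euclidean norm of $x$ centered within groups, and $|\Sigma_1/w_1-\Sigma_2/w_2|/\sqrt K$. Together they control $\|x\|_2$, which gives Assumption 2.

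*Separation.* When $w_1=1/3$, each topic of group 1 has $\|a_k\|_2>2.9$. Each coefficient vector of the other model either has norm at most $3/2$ or is orthogonal to $a_k$. So the two families of matrices are at $L_1$ distance at least $cK$, whatever their sign vectors.

*Indistinguishability.* We have $AW_i=Q_{kk'}+\zeta y_s$ with $\zeta=\pm K^{-1/2}$. In $Q_{kk'}$ the factors $w_g$ cancel, and so do the terms in $s$. Thus $\mathbb P_0$ is the same for both models. Viewing $u_1,u_2$ as distributions on the anchor words,
$$y_s=\frac{\alpha\sqrt K}8\Big(\frac{u_1-e_0}{w_1}-\frac{u_2-e_0}{w_2}\Big)-\frac9{16}\phi_2(s).$$
Each anchor word has $Q_{kk'}$-mass at least $c\alpha/K$. Hence $|(y_s,y_{s'})_{Q_{kk'}}|\lesssim\alpha K+|s^\top s'|/q$, and $\alpha K=K^2/p\le p^{-1/2}$.

Since $N\zeta_0^2=N/K\le1$, Lemma 12 applies with $D_0=n$, that is, to all statistics. For small $c_0$, both mixtures are therefore within total variation $0.05$ of $\mathbb P_0$. Any test between them errs with probability at least $0.45$ under one of them. The separation and (13) complete the proof. ∎

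### C.6 Proof of Theorem 7

Let $\pi=1/(K+1)$, let $u$ be the uniform probability vector on the first $K$ topics, and let $s$ be uniform on $\{\pm1\}^q$.

*The model with $K+1$ topics.* Take $v_k=-s/(2K)$ for $k\le K$, together with $a_{K+1}=u$ and $v_{K+1}=s/2$. For each document, draw $k\le K$ uniformly and $I\sim\mathrm{Bernoulli}(2\pi)$. Set
$$W_i=\tfrac12e_k+\tfrac12(1-I)u+\tfrac12Ie_{K+1}.$$
Then $AW_i=Q_k+\zeta y_s$, where $Q_k=A\,\mathbb E[W_i\mid k]$, $\zeta=I-2\pi$ and
$$y_s=\tfrac\alpha2(e_{K+1}-u)+\tfrac14(1+1/K)\phi_2(s).$$
The terms in $s$ cancel in $Q_k$, because $(1-\pi)/K=\pi$. Each of the $K+1$ anchor words has $Q_k$-mass at least $c\alpha/K$. So Lemma 12 applies as in Section C.5, now with $D_0\le p/N^2$.

*The model with $K$ topics.* Take the topics $A^0_k=(1-\pi)A_k+\pi A_{K+1}$, which do not depend on $s$. Take the weights $we_k+(1-w)u$, with $k$ uniform and $w=1/(2-2\pi)$. The resulting word distribution is exactly $Q_k$, so the data have law $\mathbb P_0$. This gives the stated inequality.

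*Membership in the classes.* Assumption 1 holds in both models; in the smaller one, word $K+1$ has the same probability under every topic. For Assumption 2, write $x=(x',x_{K+1})$. By (12),
$$\|Ax\|_1\gtrsim\|x'+x_{K+1}u\|_2+|x_{K+1}-u^\top x'|\gtrsim\|x\|_2,$$
since $\|u\|_2=K^{-1/2}$. The identity $A^0x'=A\big((1-\pi)x',\pi\mathbf 1^\top x'\big)$ transfers this bound to $A^0$.

In the smaller model, $G^\circ=w^2I+(1-w^2)\mathbf 1\mathbf 1^\top/K$ is flat. In the larger model, with $\bar x=u^\top x'$ and $y=x_{K+1}-\bar x$,
$$x^\top G^\circ x=(K+1)\big[\tfrac14\mathrm{Var}(x')+\tfrac12\pi(1-2\pi)y^2+(\bar x+\pi y)^2\big]\gtrsim\|x\|_2^2,$$
and $G^\circ$ is again flat. By (13), Assumption 3 holds and $\max_k|\gamma_k-1|=o(1)$, with probability $1-o(1)$.

Finally take $\theta=1/4$. The argument for (13) also applies to $\langle W,(W-\theta)_+\rangle$, which differs from $G_\theta$ by $o(1)$ in $\|\cdot\|_{1,\infty}$. Up to $o(1)$ in $\ell_1$, column $k\le K$ of $G_\theta$ is therefore $(e_k+u)/8$ in both models. The additional column in the larger model is $(e_{K+1}+u)/4$. Since $(I+u\mathbf 1^\top)^{-1}=I-u\mathbf 1^\top/2$, Assumption 4 holds. ∎

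## D Proofs of the upper bounds in Section 5.3

We work on the events of Theorem 2 and Lemma 8. It suffices to estimate the columns of $\bar A$, since the normalization step changes the $\ell_1$ error by at most a constant factor.

**Lemma 13.** *(i) Let $\mathcal F$ be admissible and independent of fold 7. With high probability, every $F^*$ with rows in $\mathcal F$ that satisfies (5) obeys*
$$\|\langle X^7,F^*\rangle\langle Y^7,F^*\rangle^{-1}-\bar A\|_{1,\infty}\lesssim\varepsilon.$$

*(ii) Let Assumption 4 hold. Let $g_1,\dots,g_K$ be independent of fold 7, with $\|g_k\|_\infty\lesssim1$ and $[\![g_k-\tilde W_{k\cdot}]\!]\lesssim\Delta$. With high probability, for some $\theta'\in\mathcal T$, the matrix with rows $(g_k-\theta')_+$ satisfies (5).*

*Proof.* (i) The difference equals
$$\big(\langle\xi^7,F^*\rangle-\bar A\langle Y^7-H,F^*\rangle\big)\langle Y^7,F^*\rangle^{-1}.$$
Apply Lemma 9 and the submultiplicativity of $\|\cdot\|_{1,\infty}$.

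(ii) Choose $\theta'$ within $\tau$ of $\theta$. Then $g_k-\theta'=\tilde W_{k\cdot}-\theta+e+e'$ with $\|e\|_\infty+\|e'\|_n\lesssim\Delta$. In particular $\|e\|_\infty\le\theta/3$.

The difference $(g_k-\theta')_+-(\tilde W_{k\cdot}-\theta)_+$ is bounded by $|e|+|e'|$. It vanishes outside $\{\tilde W_{ki}>\theta/3\}\cup\{|e'_i|>\theta/3\}$, a set of $O(n/K)$ documents by Markov's inequality. So this difference is $O(\Delta)$ in both $|\cdot|_n$ and $\|\cdot\|_n$.

This gives the first part of (5). Since $\|\langle H,f\rangle\|_1\lesssim|f|_n$, it also gives $\|\langle H,F^*\rangle-G_\theta\|_{1,\infty}\lesssim\Delta$. By Lemma 9, the same holds with $Y^7$ in place of $H$. A Neumann series gives the second part of (5). ∎

**Proof of Theorem 5.** The vectors $(g-\theta')_+$ with $g\in\mathcal G$, $\theta'\in\mathcal T$ and $\|\cdot\|_n$-norm at most $C$ form an admissible family. By (11) and Lemma 13(ii), the search succeeds. Lemma 13(i) bounds the error. ∎

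**Proof of Theorem 4.** We follow the steps of Algorithm 2.

*Step 1.* By Lemma 11, $\bar F=\langle F,H\rangle^{-1}F$ satisfies the conditions of Lemma 10, and $\langle H,\bar F\rangle=I$. Put $E_m=\langle Y^m-H,\bar F\rangle$ and $Z_m=\langle\xi^m,\bar F\rangle$. The pilots do not change when $F$ is replaced by $\bar F$, so
$$P_m=(\bar A+Z_m)(I+E_m)^{-1},\qquad P_m-\bar A=(Z_m-\bar AE_m)(I+E_m)^{-1}.\tag{15}$$
Since $\|\bar Ax\|_1\lesssim\sqrt K\|x\|_2$, Lemma 10 gives the two equivalent bounds
$$\|(P_m-\bar A)x\|_1\lesssim\eta\|x\|_2,\qquad\|(P_m-\bar A)^\top z\|_2\lesssim\eta\|z\|_\infty,\tag{16}$$
for all $x$ and $z$.

*Step 2.* By (16), $\|P_5x\|_1\gtrsim\|x\|_2$. As in (1), it follows that $\|\sigma(v)\|_\infty\lesssim1$ for $\|v\|_2\le1$. Hence
$$\|w_{m+1}\|_2=2\|(P_5-P_6)^\top\sigma([w_m])\|_2\le C\eta\le1 .$$
So the recursion is well defined and $\|z(\delta)\|_\infty\lesssim1$. With $m_0=\lceil\log_2N\rceil$, telescoping gives
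$$\delta':=P_6^\top z(\delta)=\delta+\sum_{m<m_0}2^{-m}([w_m]-w_m)-2^{-m_0}w_{m_0}.$$
Thus $\|\delta'-\delta\|_\infty\le3\tau$ and $\|\delta'\|_2\le4$. By (15),
$$\bar A^\top z(\delta)=\delta'+E_6^\top\delta'-Z_6^\top z(\delta),$$
and $\|E_6^\top\delta'\|_2\lesssim\eta/\sqrt K\lesssim\varepsilon$.

To bound the last term, let $\mathcal N=\{[v]:\|v\|_2\le1\}$. Its members are $\tau$ times integer vectors, with entries at most $1/\tau$ in absolute value and $\ell_1$ norm at most $\tau^{-2}$. Hence $\log|\mathcal N|\lesssim\ell\,(K\wedge\tau^{-2})$. The map $\sigma$ is independent of fold 6, and $\omega^2(K\wedge\tau^{-2})\lesssim K$. By (7) and a union bound,
$$\max_{v\in\mathcal N}\|Z_6^\top\sigma(v)\|_\infty\lesssim\omega\sqrt{\frac{K\ell\,(K\wedge\tau^{-2})}{nN}}\lesssim\sqrt{\frac{K^2\ell}{nN}}\le\varepsilon .$$
Therefore $\|\bar A^\top z(\delta)-\delta\|_\infty\lesssim\Delta$ for all $\|\delta\|_2\le1$. Since $g(\delta)=z(\delta)^\top\bar AH+z(\delta)^\top\xi^3$, Lemma 8 now gives
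$$[\![g(\delta)-\delta^\top H]\!]\lesssim\Delta,\qquad\|g(\delta)\|_\infty\lesssim1.\tag{17}$$
Lemma 8 is uniform in $z$, so it does not matter that $z(\delta)$ depends on fold 3.

*Step 3.* The vector $f(\delta)$ depends on $\delta$ only through $[\delta]$. So these vectors form an admissible family that is independent of fold 7. By (17), Proposition 1 and Lemma 9, for all $\|\delta\|_2\le1$,
$$\delta^\top\big(e_k-\langle Y^7,f(\delta)\rangle\big)\le C\Delta,\qquad\|\langle Y^7,f(\delta)\rangle\|_2\lesssim1 .$$
Consequently $\|x_{m+1}\|_2^2\le\|x_m\|_2^2+C\Delta\|x_m\|_2+C$. Summing over $m$, the quantity $x^*=\max_{m\le N}\|x_m\|_2$ satisfies $(x^*)^2\le CN\Delta x^*+CN$. So the residual
$$x:=x_N/N=e_k-\langle Y^7,\bar f\rangle$$
satisfies $\|x\|_2\lesssim\Delta+N^{-1/2}\lesssim\Delta$. The error of column $k$ is
$$\langle X^7,\bar f\rangle+P_5x-\bar Ae_k=\langle\xi^7,\bar f\rangle-\bar A\langle Y^7-H,\bar f\rangle+(P_5-\bar A)x .$$
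By Lemma 9 and (16), its $\ell_1$ norm is at most
$$C(\varepsilon+\eta\Delta)\lesssim\varepsilon+\eta\tau\lesssim\varepsilon(1+\tau^2\sqrt K).$$
This is the stated bound on $\mathcal P_K$.

*Step 4.* Whenever the shortcut is taken, Lemma 13(i) bounds the error by $C\varepsilon$. On $\mathcal Q_K$, (17) and Lemma 13(ii) show that it is taken with high probability. ∎
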